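# A Short Proof of the $\ell_p$ Testing and Learning Bounds for Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waggoner (ITCS 2015) tabulated the sample complexity of uniformity testing and of distribution learning in every $\ell_p$ metric. This paper gives a short, self-contained proof of that table, for all support sizes, tolerances and fixed failure probabilities. The upper bounds for finite $p$ come from one covariance matrix: its trace governs learning and its Frobenius norm governs testing. All the lower bounds come from Cauchy–Schwarz applied to one family, the uniform distribution with extra mass planted on a random set.

One entry of the original table, the upper bound for $\ell_\infty$ testing, is false in an intermediate range of support sizes. We prove the correct order, $\frac{\ln n}{\epsilon\ln(1+n\epsilon)}$, which agrees with a rate of Kotekal, Chhor and Gao. Every other bound in the table is proven as stated.

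## 1 Introduction

How does the cost of testing or learning a distribution depend on the way error is measured? In $\ell_1$ distance, with support size $n$ and tolerance $\epsilon$, testing uniformity takes $\Theta(\sqrt n/\epsilon^2)$ samples and learning takes $\Theta(n/\epsilon^2)$. Waggoner [17] extended these answers to all $\ell_p$ metrics. He found that, for $p>1$, the cost of both tasks stays bounded as $n$ grows.

### 1.1 Motivations for a New Proof

The known route to these results uses different machinery for nearly every bound. Testers are analyzed by expanding the variance of a collision count or a chi-squared statistic, often after Poissonization. The testing lower bounds use three separate constructions. The learning lower bound goes through Fano's or Assouad's lemma. In the small-$n$ regime, the direct argument for it in [17] misses the right exponent, so that paper also appeals to folklore.

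The proof here replaces the variance expansion by one triangle inequality, and the separate constructions by a single one. It uses only the inequalities of Markov, Chebyshev, Jensen and Hölder. No result from the literature on testing or learning is assumed.

A second motivation is correctness: the same lower-bound lemma that handles $p\le2$ shows that the $\ell_\infty$ entry must be changed.

### 1.2 Organization

Section 2 states the theorem and two observations used throughout. Sections 3 and 4 treat testing, Section 5 treats learning, and Section 6 compares the proof with earlier ones. The shortest proofs appear in place. The rest are given in full in the appendix.

## 2 Summary and Key Themes

Let $n\ge2$, $0<\epsilon<1$ and $1\le p\le\infty$, and define $q$ by $\frac1p+\frac1q=1$. Write $U$ for the uniform distribution on $[n]$. An algorithm, possibly randomized, receives $m$ independent samples from an unknown distribution $A$ on $[n]$. We require $m\ge1$, so a lower bound of constant order needs no proof.

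**Uniformity testing:** Accept if $A=U$ and reject if $\|A-U\|_p\ge\epsilon$, erring with probability at most $\delta\in(0,\frac12)$ in either case.

**Learning:** Return a distribution $B$ with $\|A-B\|_p\le\epsilon$, failing with probability at most $\delta\in(0,1)$.

For $p\le2$, call $n$ *small* if $n\le\epsilon^{-q}$ and *large* otherwise. When $p=1$, every $n$ is small. Put
$$R=\frac{\ln n}{\epsilon\ln(1+n\epsilon)}.$$

**Summary Theorem.** *The sample complexities of the two problems obey Table 1, with constants that depend only on $p$ and $\delta$.*

| Regime | Learning | Uniformity testing |
|---|---|---|
| $1\le p\le2$, small $n$ | $\Theta\Big(\dfrac{n}{(n^{1/q}\epsilon)^2}\Big)$ | $\Theta\Big(\dfrac{\sqrt n}{(n^{1/q}\epsilon)^2}\Big)$ |
| $1<p\le2$, large $n$ | $\Theta(\epsilon^{-q})$ | $\Theta(\epsilon^{-q/2})$ |
| $2<p<\infty$ | $\Theta(\epsilon^{-2})$ | $\Omega(R)$ and $O\Big(\dfrac1{\sqrt n\,\epsilon^2}+\dfrac1\epsilon\Big)$ |
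| $p=\infty$ | $\Theta(\epsilon^{-2})$ | $\Theta(R)$ |

*Table 1. Sample complexity in each regime.*

Since $\ln(1+n\epsilon)\le\min\{n\epsilon,\,2\ln n\}$, we have
$$R\ \ge\ \max\Big\{\frac{\ln n}{n\epsilon^2},\ \frac1{2\epsilon}\Big\}.\tag{1}$$
So $\Omega(R)$ contains both lower bounds of [17] for $p>2$, and it matches the upper bound when $n\ge\epsilon^{-2}$.

The only claim of Summary Theorem 1 of [17] that Table 1 does not imply is the upper bound $O\big(\frac{\ln n}{n\epsilon^2}+\frac1\epsilon\big)$ for $\ell_\infty$ testing. Section 4 refutes it.

### 2.1 Upper bounds: passing to $\ell_2$

Define
$$r=\begin{cases}\epsilon\, n^{1/q-1/2}&p\le2,\ \text{small }n,\\ 2(\epsilon/2)^{q/2}&p\le2,\ \text{large }n,\\ \epsilon&p>2.\end{cases}$$
In each regime, the learning entry of Table 1 is $\Theta(1/r^2)$.

**Observation 2.1.** *If $V$ is a difference of two distributions and $\|V\|_p\ge\epsilon$, then $\|V\|_2\ge r$.*

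*Proof.* For $p>2$, we have $\|V\|_p\le\|V\|_2$. For $p\le2$, Hölder's inequality gives $\|V\|_p\le\|V\|_1^{1-2/q}\|V\|_2^{2/q}$. Substitute $\|V\|_1\le\sqrt n\|V\|_2$ for small $n$ and $\|V\|_1\le2$ for large $n$. ∎

### 2.2 Lower bounds: planting a set

Fix an integer $1\le k\le n/2$ and a weight $0<\alpha\le1$. Let $S$ be a uniformly random $k$-subset of $[n]$, let $U_S$ be uniform on $S$, and set
$$A^S=(1-\alpha)U+\alpha U_S.$$

**Observation 2.2.** *For all $k$-sets $S,T$,*
$$\|A^S-U\|_1\ge\alpha,\qquad\|A^S-U\|_p\ge\tfrac12\alpha k^{-1/q},\tag{2}$$
$$n\langle A^S,A^T\rangle=1+\alpha^2\Big(\frac{n|S\cap T|}{k^2}-1\Big).\tag{3}$$
*For random $S$, any $I\subseteq[n]$ and any $y_1,\dots,y_n\ge0$,*
$$\Pr[I\subseteq S]\le\Big(\frac kn\Big)^{|I|},\qquad \mathbb E\prod_{i\in S}(1+y_i)\le\exp\Big(\frac kn\sum_iy_i\Big).\tag{4}$$

*Proof.* The vector $A^S-U=\alpha(U_S-U)$ sums to zero and has $k$ entries that are at least $\alpha/(2k)$. This gives (2). Equation (3) follows from $\langle U_S-U,U_T-U\rangle=|S\cap T|/k^2-1/n$.

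For $|I|\le k$, we have $\Pr[I\subseteq S]=\prod_{j<|I|}\frac{k-j}{n-j}\le(k/n)^{|I|}$, and for larger $I$ the probability is zero. Hence the expectation in (4) is $\sum_I\Pr[I\subseteq S]\prod_{i\in I}y_i\le\prod_i(1+ky_i/n)$. Finish with $1+x\le e^x$. ∎

For $p\le2$, both problems use the same parameters:
$$(k,\alpha)=\begin{cases}\big(\lceil n/20\rceil,\ \epsilon n^{1/q}\big)&\text{small }n,\\ \big(\lfloor(5\epsilon)^{-q}\rfloor,\ 1\big)&\text{large }n.\end{cases}\tag{5}$$
In the first case $k\le n/2$. In the second, $k\le n/25$ because $q\ge2$. If $k=0$, then $\epsilon>1/5$ and the large-$n$ entries of Table 1 are of constant order, so we assume $k\ge1$.

The first two rows of the table then say that **learning costs $k/\alpha^2$ samples and testing costs $\sqrt k/\alpha^2$**.

## 3 Uniformity Testing for $1\le p\le2$

Let $\hat A$ be the empirical distribution of $m$ samples. It is an average of $m$ independent random basis vectors, so it has mean $A$ and covariance matrix
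$$\Sigma=\frac{\operatorname{diag}(A)-AA^{\top}}m.$$
Writing $\|\cdot\|_F$ for the Frobenius norm,
$$\operatorname{tr}\Sigma\le\frac1m,\qquad\|\Sigma\|_F\le\frac{\|A\|_2+\|A\|_2^2}m\le\frac{2\|A\|_2}m.\tag{6}$$

> **Algorithm 1 (Inner-Product Tester).**
> Form empirical distributions $\hat A,\hat A'$ from two independent batches of $m$ samples.
> Compute $Z=\langle\hat A-U,\ \hat A'-U\rangle$.
> Reject if $Z\ge r^2/2$, and otherwise accept.

**Lemma 3.1.** *Let $d=\|A-U\|_2$. Then $\mathbb EZ=d^2$ and $\sqrt{\mathbb EZ^2}\le d^2+\|\Sigma\|_F$.*

*Proof.* The vectors $Y=\hat A-U$ and $Y'=\hat A'-U$ are independent, each with mean $V=A-U$ and covariance $\Sigma$. So $\mathbb EZ=d^2$, and
$$\mathbb EZ^2=\mathbb E\langle YY^\top,Y'Y'^\top\rangle=\|VV^\top+\Sigma\|_F^2.$$
Apply the triangle inequality, noting that $\|VV^\top\|_F=d^2$. ∎

Chebyshev's inequality turns this into the upper bound.

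**Theorem 3.1.** *For every $p$, Algorithm 1 is a uniformity tester whenever*
$$m\ge\frac{18}\delta\Big(\frac1{\sqrt n\,r^2}+\frac1r\Big).$$

For small $n$ we have $\sqrt n\,r\le1$, so the first term dominates, and it equals $\sqrt n/(n^{1/q}\epsilon)^2$. For large $n$ we have $\sqrt n\,r\ge2^{1-q/2}$, so the sum is $O(1/r)=O(\epsilon^{-q/2})$.

The analysis also covers collision counting. Let $C$ be the number of colliding pairs among the $2m$ samples. Averaging $Z$ over all orderings of the samples gives $C/\binom{2m}2-\frac1n$. Averaging preserves the mean and, by Jensen's inequality, cannot raise the second moment. So Lemma 3.1 and Theorem 3.1 hold with this statistic in place of $Z$.

**Theorem 3.2.** *For $1\le p\le2$, uniformity testing requires $\Omega(\sqrt k/\alpha^2)$ samples, with $k,\alpha$ as in (5).*

The proof rests on one lemma (Lemma A.1). It says that if discarding some outcomes leaves a likelihood ratio with small second moment, then testing is possible only when those outcomes are likely under the planted distribution. For small $n$ we discard nothing. For large $n$ we discard the outcomes that contain a collision.

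## 4 Uniformity Testing for $p>2$

Theorem 3.1 with $r=\epsilon$ is already the upper bound for $2<p<\infty$. For the lower bound we plant a single point and apply the same lemma, now discarding outcomes whose likelihood ratio exceeds $n$. Each sample adds only $O(\epsilon\ln(1+n\epsilon))$ to the expected log-likelihood ratio, so reaching $\ln n$ takes $\Omega(R)$ samples.

**Theorem 4.1.** *For every $p$, uniformity testing requires $\Omega(R)$ samples.*

**The correction.** Take $p=\infty$ and $\epsilon=(\ln n)/n$. According to [17], $O(n/\ln n)$ samples suffice. Theorem 4.1 shows that $\Omega(n/\ln\ln n)$ are needed. The faulty step is in Appendix C.2 of [17]. It applies the binomial tail bound $e^{-t^2/(3\mu)}$ to upward deviations $t$ much larger than the mean $\mu$, where that bound does not hold.

**A matching $\ell_\infty$ tester.** The correct order is attained without grouping coordinates or separating regimes.

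> **Algorithm 2 (Maximum-Deviation Tester).**
> Form the empirical distribution $\hat A$ of $m$ samples.
> Reject if $\|\hat A-U\|_\infty\ge\epsilon/2$, and otherwise accept.

**Theorem 4.2.** *For $p=\infty$, Algorithm 2 is a uniformity tester whenever $m\ge24R/\delta$.*

## 5 Distribution Learning

### 5.1 Upper Bounds

**Theorem 5.1.** *For every $p$, returning $\hat A$ solves the learning problem whenever $m\ge1/(\delta r^2)$.*

*Proof.* By Observation 2.1, Markov's inequality and (6),
$$\Pr\big[\|\hat A-A\|_p\ge\epsilon\big]\le\Pr\big[\|\hat A-A\|_2^2\ge r^2\big]\le\frac{\operatorname{tr}\Sigma}{r^2}\le\delta.\qquad∎$$

### 5.2 Lower Bounds

**Theorem 5.2.** *Fix any $\delta\in(0,1)$. Learning requires $\Omega(1/\epsilon^2)$ samples for every $p$. For $1\le p\le2$ it requires $\Omega(k/\alpha^2)$ samples, with $k,\alpha$ as in (5).*

The idea is to run the learner on uniform samples. Its output then carries no information about $S$, and by (4) it lands near $A^S$ with probability $e^{-\Omega(k)}$. By (3), switching to the true samples has second-moment cost only $e^{O(m\alpha^2)}$. Success therefore forces $m\alpha^2=\Omega(k)$.

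The six theorems of Sections 3–5 together give the Summary Theorem.

## 6 Prior and Future Work

### 6.1 Discussion of Prior Work

The table is Waggoner's [17], as are the norm conversions in Observation 2.1. Theorem 5.1 is folklore; see [2, 17].

**Testing upper bounds.** Collision testing began with Goldreich and Ron [12]. Its optimal analyses [17, 7] enumerate overlapping pairs of samples and then control $\|A\|_3^3-\|A\|_2^4$ by expanding around $U$; see [11, 3] for expositions. The chi-squared analysis of [8] uses Poissonization.

The statistic in Algorithm 1 is known. Chhor and Carpentier [6] use a weighted version for $1\le p\le2$ and arbitrary null distributions, and it appears in mean testing [4, 9]. The closest precedent for Lemma 3.1 is Diakonikolas, Kane and Pensia [9], who write $Z^2$ as a matrix inner product under a Gaussian null and treat the alternative by anti-concentration. Here the triangle inequality treats both hypotheses at once, so no cross terms or third powers arise. The averaging step that recovers collisions is Hoeffding's device for U-statistics [13].

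**Testing lower bounds.** The second-moment method and its truncated form go back to Ingster [14], and random supports are standard in sparse detection [1]. The planted family includes a variant of Paninski's construction [16], along with the birthday and single-spike constructions used in [17]. Our small-$n$ calculation follows Paninski's and is about as long as its modern presentations [3]. The saving is that the same family and lemma serve the other regimes too.

Kotekal, Chhor and Gao [15] found the $\ell_\infty$ testing rate for every null distribution. Their equation (9), specialized to $U$ and solved for the sample size, gives $R$. That rate, the maximum-deviation test and the use of truncation for this problem should be credited to them. Their more general lower bound passes to a Poisson model and treats three terms separately. For the uniform null, truncating the likelihood ratio itself at $n$ gives the whole bound from one expectation.

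**Learning lower bounds.** Replacing a packing by a small-ball probability is an idea found in [10, 5], and Lemma D.1 is an elementary form of the chi-squared bound in [5]. Here both of its inputs come from Observation 2.2, which the testing bounds already required.

### 6.2 Future Work

We have not tried to match the explicit constants of [17] or its logarithmic dependence on $1/\delta$. Neither is part of its Summary Theorem.

As in [17], a gap remains for testing when $2<p<\infty$ and $n<\epsilon^{-2}$. Planted sets of intermediate size are natural candidates for the hard instances there.

## References

[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8(5), 2002.

[2] C. L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[3] C. L. Canonne. Topics and techniques in distribution testing. *Foundations and Trends in Communications and Information Theory* 19(6), 2022.

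[4] C. L. Canonne, X. Chen, G. Kamath, A. Levi and E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *SODA*, 2021.

[5] X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. arXiv:1410.0503, 2014.

[6] J. Chhor and A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766, 2020.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579, 2016.

[8] I. Diakonikolas, D. M. Kane and V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.

[9] I. Diakonikolas, D. M. Kane and A. Pensia. Gaussian mean testing made simple. arXiv:2210.13706, 2022.

[10] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

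[11] O. Goldreich. On the optimal analysis of the collision probability tester. Expository note, 2017.

[12] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[14] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] S. Kotekal, J. Chhor and C. Gao. Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871, 2024.

[16] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54, 2008.

[17] B. Waggoner. $\ell_p$ testing and learning of discrete distributions. *ITCS*, 2015. Full version: arXiv:1412.2314.

# Appendix

## A Preliminaries

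Let $\mathbb E_U$ denote expectation over a uniform $x\in[n]^m$. The likelihood ratio of $m$ samples from $A$ is $L_A(x)=\prod_{j=1}^m nA_{x_j}$. By independence,
$$\mathbb E_UL_A=1,\qquad\mathbb E_U[L_AL_B]=\big(n\langle A,B\rangle\big)^m.\tag{7}$$
Write $L_S$ for $L_{A^S}$.

A majority vote over a number of runs depending only on $\delta$ reduces a tester's error to $0.01$. In the testing lower bounds we therefore assume $\delta=0.01$.

**Lemma A.1.** *Suppose an $m$-sample tester accepts $U$ and rejects every $A^S$, each with probability at least $0.99$. Choose sets $G_S\subseteq[n]^m$ and put*
$$W(x)=\mathbb E_S\big[L_S(x)\,\mathbf 1\{x\in G_S\}\big].$$
*If $\mathbb E_UW^2\le2$, then $\Pr[x\notin G_S]\ge0.8$, where $S$ is random and $x$ consists of $m$ samples from $A^S$.*

*Proof.* Let $\phi(x)\in[0,1]$ be the probability of rejecting $x$. Then $\mathbb E_U\phi^2\le0.01$, so Cauchy–Schwarz gives
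$$0.99\le\mathbb E_U[W\phi]+\Pr[x\notin G_S]\le\sqrt{0.02}+\Pr[x\notin G_S].\qquad∎$$

## B Uniformity Testing for $1\le p\le2$

### B.1 Upper Bounds

*Proof of Theorem 3.1.* Let $\eta=\delta/9$ and $d=\|A-U\|_2$. By (6), $\|\Sigma\|_F\le2(n^{-1/2}+d)/m$.

If $A=U$, this is at most $\eta r^2$. Lemma 3.1 and Markov's inequality give $\Pr[Z\ge r^2/2]\le4\eta^2\le\delta$.

If $\|A-U\|_p\ge\epsilon$, then $d\ge r$ by Observation 2.1, so $\|\Sigma\|_F\le\eta d^2$. Lemma 3.1 and Chebyshev's inequality give
$$\Pr[Z<r^2/2]\le\frac{\operatorname{Var}Z}{(d^2/2)^2}\le4\big((1+\eta)^2-1\big)\le9\eta=\delta.\qquad∎$$

### B.2 Lower Bounds

*Proof of Theorem 3.2.*

**Small $n$.** By Hölder's inequality and (2), $\|A^S-U\|_p\ge n^{-1/q}\alpha=\epsilon$. Suppose a tester uses $m\le k/(5\sqrt n\,\alpha^2)$ samples. Put $\mu=k^2/n$ and $\lambda=m\alpha^2/\mu$. Then $\mu\lambda^2\le1/25$. Also $\mu\ge k/n\ge1/20$, so $\lambda\le1$.

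Take $G_S=[n]^m$, and let $T$ be an independent copy of $S$. Use (7) and (3), and then (4) with $y_i=(e^\lambda-1)\mathbf 1\{i\in T\}$:
$$\mathbb E_UW^2=\mathbb E\big(n\langle A^S,A^T\rangle\big)^m\le\mathbb E\,e^{\lambda(|S\cap T|-\mu)}\le e^{\mu(e^\lambda-1-\lambda)}\le e^{\mu\lambda^2}<2.$$
Nothing was discarded, so this contradicts Lemma A.1. Hence $m>k/(5\sqrt n\,\alpha^2)\ge\sqrt n/(100\alpha^2)$.

**Large $n$.** By (2), $\|A^S-U\|_p\ge\frac12k^{-1/q}\ge\epsilon$. Let $G_S$ consist of the sequences with distinct entries. On such a sequence, (4) gives
$$W(x)=(n/k)^m\Pr\big[\{x_1,\dots,x_m\}\subseteq S\big]\le1,$$
and elsewhere $W=0$. By Lemma A.1 and a union bound over pairs, $0.8\le\binom m2/k$. Hence $m\ge\sqrt k$. ∎

## C Uniformity Testing for $p>2$

### C.1 Lower Bounds

*Proof of Theorem 4.1.* If $\epsilon\ge1/2$, then $1+n\epsilon\ge\sqrt n$, so $R\le4$ and there is nothing to prove. Otherwise take $k=1$ and $\alpha=2\epsilon<1$. By (2), $\|A^S-U\|_p\ge\epsilon$.

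Let $G_S=\{x:L_S(x)\le n\}$. For $S\ne T$, (7) and (3) give $\mathbb E_U[L_SL_T]=(1-\alpha^2)^m\le1$. Also $\mathbb E_U[L_S^2\mathbf 1_{G_S}]\le n\,\mathbb E_UL_S=n$. Independent $S,T$ coincide with probability $1/n$, so $\mathbb E_UW^2\le2$.

By Lemma A.1 there is an $i$ such that, for $A=A^{\{i\}}$, samples from $A$ satisfy $L_A>n$ with probability at least $0.8$. The outcomes with $L_A<1$ contribute $\mathbb E_U[L_A\ln L_A\cdot\mathbf 1\{L_A<1\}]\ge-1/e$ to $\mathbb E_A\ln L_A$. Since $n\ge2$,
$$\mathbb E_A\ln L_A\ge0.8\ln n-\tfrac1e\ge\tfrac14\ln n.$$

On the other hand, $\frac1n\sum_j\ln(nA_j)\le0$ by Jensen's inequality, so
$$\mathbb E_A\ln L_A=m\Big(\frac{1-\alpha}n\sum_j\ln(nA_j)+\alpha\ln(nA_i)\Big)\le m\alpha\ln(1+n\alpha)\le4m\epsilon\ln(1+n\epsilon).$$
Comparing the two bounds gives $m\ge R/16$. ∎

### C.2 Upper Bounds

*Proof of Theorem 4.2.* Suppose $d=|A_i-1/n|\ge\epsilon$ for some $i$. Acceptance requires $|\hat A_i-A_i|>d/2$. By Chebyshev's inequality and (1), this has probability at most
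$$\frac{4(1/n+d)}{md^2}\le\frac4m\Big(\frac1{n\epsilon^2}+\frac1\epsilon\Big)\le\frac{14R}m\le\delta.$$

Now suppose $A=U$. The count $X$ of a fixed coordinate has mean $\mu=m/n$, and $\mathbb Ee^{tX}=(1+\frac{e^t-1}n)^m\le e^{\mu(e^t-1)}$ for every real $t$. Take $\lambda=\ln(1+n\epsilon/2)\ge\frac12\ln(1+n\epsilon)$. Comparing power series,
$$\mathbb Ee^{\pm\lambda(X-\mu)}\le e^{\mu(e^\lambda-1-\lambda)}\le e^{\mu\lambda(e^\lambda-1)/2}=e^{m\epsilon\lambda/4}.$$
Markov's inequality gives $\Pr[|X-\mu|\ge m\epsilon/2]\le2e^{-m\epsilon\lambda/4}\le2n^{-m/(8R)}$. By a union bound, the tester rejects with probability at most $2n^{1-3/\delta}\le2^{-1/\delta}\le\delta$. ∎

## D Distribution Learning

**Lemma D.1.** *Let $A$ be a random distribution supported on $[N]\subseteq[n]$ that always satisfies $N\|A\|_2^2\le e^\kappa$. Suppose $\Pr[\|A-B\|_p\le\epsilon]\le\beta$ for every fixed distribution $B$ on $[n]$. Then any $m$-sample learner satisfies $(1-\delta)^2\le\beta e^{m\kappa}$.*

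*Proof.* Run the learner on uniform samples from $[N]$, drawn independently of $A$, and call its output $B$. Take likelihood ratios with respect to these samples. The learner's success probability on true samples from $A$ is then $\mathbb E[L_A\mathbf 1\{\|A-B\|_p\le\epsilon\}]$. Since $B$ is independent of $A$, Cauchy–Schwarz and (7) bound this by $\sqrt{e^{m\kappa}\beta}$. ∎

*Proof of Theorem 5.2.*

**The bound $1/\epsilon^2$.** Let $\tau=4\epsilon/(1-\delta)^2$. If $\tau>1/2$, the bound is of constant order. Otherwise plant one of $N=2$ points with a random weight: let $A=(\frac12+t,\frac12-t)$ with $t$ uniform on $[0,\tau]$.

We have $2\|A\|_2^2=1+4t^2$, so we may take $\kappa=4\tau^2$. Closeness to $B$ requires $|A_1-B_1|\le\epsilon$, so we may take $\beta=2\epsilon/\tau=(1-\delta)^2/2$. Lemma D.1 gives $m\ge(\ln2)/(4\tau^2)=\Omega(1/\epsilon^2)$.

**The bound $k/\alpha^2$.** Since $\alpha\ge\epsilon$, the first bound covers all $k$ below any constant depending on $\delta$. So assume $k\ge2$ and $e^{-k/14}\le(1-\delta)^2$.

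Use the planted family on $[N]$, where $N=n$ for small $n$ and $N=20k\le n$ for large $n$. In both cases $10k\le N\le20k$. By (3) we may take $\kappa=20\alpha^2$.

To find $\beta$, fix a distribution $B$. Define $D\in\mathbb R^N$ by $B_i=(1-\alpha)/N+\alpha D_i$, so that $A^S-B=\alpha(U_S-D)$ on $[N]$. We claim that $\|A^S-B\|_p\le\epsilon$ implies
$$\|D\|_1\le2\qquad\text{and}\qquad\sum_{i\in S}\Big(\frac1k-D_i\Big)_+\le\frac12.\tag{8}$$

- For small $n$, the vector $U_S-D$ sums to zero, and by Hölder's inequality its $\ell_1$ norm is at most $n^{1/q}\epsilon/\alpha=1$. Both statements follow.
- For large $n$, the vector $D$ is a restriction of $B$, so $\|D\|_1\le1$. Hölder's inequality on $S$ bounds the sum by $k^{1/q}\epsilon\le1/5$.

If $\|D\|_1>2$, then no $A^S$ is close to $B$. Otherwise put $y_i=\min\{1,k|D_i|\}$, so that $\sum_iy_i\le2k$. Every $S$ satisfying (8) has $\sum_{i\in S}y_i\ge k/2$. Since $1+y\ge2^y$ on $[0,1]$, it also has $\prod_{i\in S}(1+y_i)\ge2^{k/2}$. By Markov's inequality and (4),
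$$\Pr\big[\|A^S-B\|_p\le\epsilon\big]\le2^{-k/2}e^{2k^2/N}\le2^{-k/2}e^{k/5}\le e^{-k/7}.$$

Lemma D.1 now gives $e^{-k/14}\le e^{-k/7}e^{20m\alpha^2}$, that is, $m\ge k/(280\alpha^2)$. ∎
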